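# When Hilbert Space Diffusion Is a Lower Bound: Time-Averaged Form Factors of Floquet Models with Approximate Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakly broken symmetry raises the spectral form factor above the random matrix ramp. Baumgartner, Delacrétaz, Nayak and Sonner predicted that this excess decays by diffusion among the $Q$ charge sectors, with a Thouless time of order $Q^2/\Gamma$, where $\Gamma$ is the hopping rate. We ask whether any perturbation can remove it faster, in Floquet models whose sectors are independent circular random matrices. We prove that the prediction, averaged exponentially in time and corrected by explicit finite-size factors, is a lower bound at all sector sizes, coupling strengths and averaging times. This holds for every time-reversal invariant perturbation in the orthogonal class, and for every strictly nearest-neighbour perturbation on an open chain in the unitary class. The bound is attained as the sectors become large. For equal sectors, the Thouless time of the averaged form factor is therefore at least of order $\min(Q^2/\Gamma,t_{\rm Heis})$. Without time reversal, charge transfers of two units allow order $Q/\Gamma$, and this is optimal.

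## 1 Introduction

The spectral form factor (SFF) of a chaotic system approaches the linear ramp of random matrix theory only after its slow variables have relaxed. Before then, the ramp is expected to be multiplied by a total classical return probability. This rule originates in the theory of disordered metals [2, 3] and has been extended to many-body systems [4, 5].

Baumgartner, Delacrétaz, Nayak and Sonner [1] applied it to approximate symmetries. Using the golden rule, a $\sigma$-model and numerics, they found that hopping between adjacent charge sectors multiplies the ramp by

$$N_{\rm sectors}(t)=\sum_{n=0}^{Q-1}e^{-\Gamma_nt},\qquad \Gamma_n=4\Gamma\sin^2\frac{\pi n}{Q}.\tag{1.1}$$

The SFF then grows as $\sqrt t$ until the Thouless time $Q^2/(4\pi\Gamma)$. Their derivation takes the sectors large and the perturbation weak and generic. They name Floquet systems as a further application, and ask whether very small sectors can act as bottlenecks.

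Rigorous results in this direction are mostly asymptotic. Erdős and Knowles [6] proved the Altshuler–Shklovskii formulas for band matrices, up to times given by a fractional power of the band width. Quantum diffusion is known for specific random block models with large blocks, see for example [7]. The Wegner and Minami estimates of [8] hold for all block sizes and perturbations, but they are upper bounds and do not detect the excess over the ramp. Chalker, Lerner and Smith [9] derived an approximate relation between the SFF and the return probability that is meant to extend to late times. We know of no earlier inequality between the SFF and the classical return probability that holds at all sizes and averaging times.

Here we prove such an inequality for the Floquet counterpart of the model of [1]. It concerns exponential time averages, and needs either time-reversal invariance or strictly nearest-neighbour hopping on an open chain. Under either assumption, for $Q\ge16$ equal sectors of total dimension $L$,

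$$t_{\rm Th}\ \ge\ \min\Big(\frac{Q^2}{400\,\Gamma},\frac L4\Big),\tag{1.2}$$

however the perturbation is chosen. Here $2\Gamma$ is the mean-square charge transfer per period, and $t_{\rm Th}$ is the first time at which the averaged enhancement falls to 2. We also show that small sectors do act as bottlenecks. Outside the two assumptions, we construct a perturbation that shortens the Thouless time by a factor of order $Q$, and prove that no larger gain is possible.

#### Plan of the paper

**Section 2** defines the model, states the bound and derives its consequences. **Section 3** gives the examples that attain it and that evade it. **Section 4** proves the bound by treating each sector as an open cavity, and **section 5** discusses its scope. The averages over the unitary group are in the appendix.

## 2 Golden rule rates and a lower bound

Let the Hilbert space be $\bigoplus_{q=1}^Q\mathbb C^{N_q}$, with arbitrary $N_q\ge1$. The total dimension $L=\sum_qN_q$ is also the Heisenberg time. The Floquet operator is

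$$U=WO,\qquad O=O_1\oplus\dots\oplus O_Q .$$

The $O_q$ are independent. They are either all CUE (Haar unitary, $\beta=2$) or all COE ($O_q=R_qR_q^\top$ with $R_q$ Haar unitary, $\beta=1$). The symmetry is broken by a fixed unitary $W$, with blocks $W_{qq'}$. We consider two cases:

- **(O)** $\beta=1$ and $W=W^\top$.
- **(U)** $\beta=2$ and $W_{qq'}=0$ whenever $|q-q'|>1$.

Case (O) includes $W=e^{-i\epsilon V}$ for every real symmetric $V$ and every $\epsilon$. In case (U) the locality condition is on $W$ itself, not on its logarithm.

For $t\ge1$ we have $\mathbb E\operatorname{Tr}U^t=0$, so the connected SFF is $K(t)=\mathbb E|\operatorname{Tr}U^t|^2$. Its ratio to the ramp is

$$N_{\rm sec}(t)=\frac{\beta K(t)}{2t},\qquad N_{\rm sec}(0):=Q .$$

For $T>1$ put $x=1-1/T$ and define

$$\overline N_{\rm sec}(T)=\frac1T\sum_{t\ge0}x^tN_{\rm sec}(t),\qquad t_{\rm Th}=\inf\{T>1:\overline N_{\rm sec}(T)\le2\}.$$

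Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm.

### 2.1 Hopping rates

Set $c_{qq'}=\|W_{qq'}\|^2$ and $P_{qq'}=c_{qq'}/N_q$. By unitarity, row $q$ and column $q$ of $c$ both sum to $N_q$. Thus $P$ is a Markov matrix, which plays the role of the golden rule rates. The matrix $c$ is symmetric in case (O). It is also symmetric in case (U), by comparing row and column sums successively from one end of the chain.

The classical prediction is $N_{\rm sec}(t)=\operatorname{Tr}P^t$. Its time average is $T^{-1}\sum_qN_q/y_q$, where

$$\frac{N_q}{y_q}=\sum_{t\ge0}x^t(P^t)_{qq}.$$

Equivalently, $1/y_q$ is the $q$th diagonal entry of $(\operatorname{diag}(N_q)-xc)^{-1}$. For symmetric $c$ this gives Dirichlet's principle,

$$y_q=\min_{f:\,f_q=1}\mathcal E(f),\qquad \mathcal E(f)=(1-x)\sum_rN_rf_r^2+\frac x2\sum_{r,r'}c_{rr'}(f_r-f_{r'})^2 .\tag{2.1}$$

So $y_q$ is the conductance from sector $q$ to ground in a resistor network. Define

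$$\ell_2(y)=\log\Big(1+\frac1y\Big),\qquad \ell_1(y)=\max\Big\{\frac12\log\Big(1+\frac1y\Big),\ \frac1{y+1+\sqrt{4y+1}}\Big\}.$$

Both functions are convex and decreasing, and $y\ell_\beta(y)\to1$ as $y\to\infty$. Also $\ell_2(y)\ge1/(y+\frac12)$, so $\ell_2(y)\ge\ell_1(y)\ge1/(2y+1)$.

**Theorem 1.** *Assume (O) or (U). For all sector sizes and all $T>1$,*

$$\overline N_{\rm sec}(T)\ \ge\ \frac1T\sum_{q=1}^QN_q\,\ell_\beta(y_q).\tag{2.2}$$

The prediction therefore becomes a lower bound when $1/y$ is replaced by $\ell_\beta(y)$. Some replacement is necessary, since a plateau $K(t)=L$ makes the left side behave as $\frac\beta2L\,T^{-1}\log T$. The right side has this same asymptotic behaviour. A logarithm of this form also appears on integrating the approximate relation of [9]. We prove Theorem 1 in section 4.

### 2.2 Hilbert space diffusion as a speed limit

Suppose that $N_q=N$ for all $q$. Let $d(q,q')$ be the distance modulo $Q$, and define

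$$2\Gamma=\frac1L\sum_{q,q'}c_{qq'}\,d(q,q')^2 .$$

For hopping to each neighbour with a fixed probability, $\Gamma$ is that probability. With $\Gamma_n$ as in (1.1), the discrete-time diffusion law $\sum_n(1-\Gamma_n)^t$ has the time average

$$\overline N_{\rm diff}(T)=\sum_{n=0}^{Q-1}\frac1{1+(T-1)\Gamma_n}.$$

We take this formula as the definition of $\overline N_{\rm diff}$ for every $\Gamma$.

**Theorem 2.** *Assume (O) or (U) and equal sector sizes. Put $Y=L/(T\overline N_{\rm diff}(T))$. Then*

$$\overline N_{\rm sec}(T)\ \ge\ Y\ell_\beta(Y)\,\overline N_{\rm diff}(T)\ \ge\ \Big(\frac{2\sqrt{1+4\Gamma T}}Q+\frac TL\Big)^{-1}.\tag{2.3}$$

*In particular, (1.2) holds for $Q\ge16$.*

The factor $Y\ell_\beta(Y)$ is close to 1 whenever $T\ll\min(L,N+N^2\Gamma)$. This range can extend far beyond the Heisenberg time $N$ of a single sector. Within it, uniform nearest-neighbour hopping sets the smallest possible averaged enhancement at given $\Gamma$.

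*Proof.* Let $a_n=(1-x+x\Gamma_n)^{-1}$ and $G=\sum_na_n=T\overline N_{\rm diff}$. The function

$$f(r)=G^{-1}\sum_na_ne^{2\pi inr/Q}$$

is real, with $f(0)=1$. Test (2.1) for sector $q$ with $f(\cdot-q)$ and average over $q$. Parseval's identity and $\sin^2(d\theta)\le d^2\sin^2\theta$ give

$$\frac1Q\sum_qy_q\le\frac L{G^2}\sum_na_n^2(1-x+x\Gamma_n)=\frac LG=Y .$$

Theorem 1 and Jensen's inequality give the first bound in (2.3).

For $a\ge0$, the function $k\mapsto(1+4a\sin^2(k/2))^{-1}$ has nonnegative Fourier coefficients. Its average over the points $2\pi n/Q$ is therefore at least its mean, $(1+4a)^{-1/2}$. Hence $\overline N_{\rm diff}\ge Q/\sqrt{1+4\Gamma T}$. Together with $\ell_\beta(Y)\ge1/(2Y+1)$, this gives the second bound.

If $Q\ge16$ and $T\le\min(Q^2/(400\Gamma),L/4)$, the bracket in (2.3) is smaller than $1/2$. This proves (1.2). ∎

### 2.3 Small sectors as bottlenecks

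Theorem 1 allows sectors of any size, so it answers the bottleneck question of [1] for this model.

**Corollary 3.** *Assume (O) or (U). Let $1<b<Q$, and suppose $W$ has no matrix elements between the sectors $q<b$ and the sectors $q>b$, as is automatic under (U). Let $L_-$ and $L_+$ be the total dimensions of these two groups. Then*

$$\overline N_{\rm sec}(T)\ge2-10\sqrt\delta,\qquad \delta=\frac{N_b\,T}{\min(L_-,L_+)} .$$

*Proof.* We may assume $\delta\le1$. Fix one group and put $Y=L_\pm/T\ge N_b/\delta$. Testing (2.1) with the indicator of the group gives $y_q\le Y+N_b$ for each of its sectors. The group therefore contributes to (2.2) at least

$$Y\ell_1(Y+N_b)\ge1-\frac{N_b+1+\sqrt{4Y+4N_b+1}}Y\ge1-5\sqrt\delta .\qquad∎$$

A sector of bounded dimension between two comparable groups thus keeps the averaged ramp almost doubled up to a fixed fraction of the Heisenberg time, at any coupling strength.

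## 3 Examples

### 3.1 Diffusive exploration of Hilbert space

The classical prediction is exact for large sectors at fixed time. This is a standard consequence of the Weingarten expansion [10] (compare [4]), and we include the argument.

**Lemma 4.** *Fix $Q$ and positive integers $n_q$, and let $N_q=n_qN$. For any sequence of unitaries $W$, symmetric if $\beta=1$, and any fixed $t\ge1$,*

$$N_{\rm sec}(t)=\operatorname{Tr}P^t+O(1/N).$$

*At fixed $T$, the difference of the two time averages also tends to zero.*

*Proof.* Expand $\mathbb E|\operatorname{Tr}(WO)^t|^2$ as a sum over matchings of the $2t$ indices of the $O$'s with those of the $\bar O$'s. For the CUE, row indices are matched with row indices. For the COE there is no such restriction.

Suppose the $O$'s lie in sectors $q_1,\dots,q_t$. A matching has weight $(1+O(1/N))\prod_sN_{q_s}^{-1}$ if it sends the two indices of each $O$ to a single $\bar O$. Otherwise its weight is $O(N^{-t-1})$ [10].

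The sum over indices is a product of at most $t$ traces, each $O(N)$. There are $t$ traces only if the two indices of each $W$ are sent to a single $\bar W$. The matchings satisfying both conditions are the $t$ rotations and, for the COE, the $t$ reflections. Each contributes $\operatorname{Tr}P^t$, where the reflections use $W=W^\top$.

Finally, $\operatorname{Tr}U^t$ is $2t\sqrt L$-Lipschitz in the underlying Haar matrices. Their product law has Poincaré constant $O(1/N)$ [11]. Thus $K(t)\le Ct^2$ uniformly in $N$, and dominated convergence applies to the time average. ∎

Since $y_q\ge N_q/T\to\infty$, **Theorem 1 becomes an equality in this limit for every admissible $W$.**

Theorem 2 is sharp as well. For $Q\ge3$ and rational $\Gamma\le1/2$, let $W$ swap $\Gamma N$ basis states across each bond of a ring of sectors, using disjoint states for different bonds. Then (O) holds and

$$\lim_{N\to\infty}\overline N_{\rm sec}(T)=\overline N_{\rm diff}(T)\le1+\frac{Q^2-1}{12\,\Gamma\,(T-1)},$$

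because $\sum_{n=1}^{Q-1}\sin^{-2}(\pi n/Q)=(Q^2-1)/3$. Hence $t_{\rm Th}\le1+Q^2/(12\Gamma)$ for large $N$, to be compared with $Q^2/(4\pi\Gamma)$ in [1].

In the same limit, the lower bound holds without time averaging. Assume (O) or (U), equal sizes, $\Gamma\le1/4$ and $t$ even. In the Fourier basis $e_n$, the sine inequality used above gives $\langle e_n,Pe_n\rangle\ge1-\Gamma_n\ge0$. Convexity then gives $\operatorname{Tr}P^t\ge\sum_n(1-\Gamma_n)^t$.

### 3.2 Ballistic exploration of Hilbert space

Without time reversal, the charge can rise through the odd sectors and fall through the even ones. The example below is a quantum version of the non-reversible chain of Diaconis, Holmes and Neal [12].

**Theorem 5.** *Let $\beta=2$, with $Q\ge16$ sectors of equal size $N$.*

*(a) For every unitary $W$, $\;t_{\rm Th}\ge\min\big(Q/(12\Gamma),\,L/2\big)$.*

*(b) Let $Q$ be even and $p\in(0,\frac14]$ rational. Along a sequence $N\to\infty$ there are unitaries $W$, changing the charge by at most 2 and with $\Gamma=2p(1-1/Q)$, such that*

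$$t_{\rm Th}\le1+\frac{2Q}\Gamma\quad\text{for large }N,\qquad \lim_{N\to\infty}|N_{\rm sec}(t)-1|\le Qe^{-\Gamma t/Q}\quad\text{for every }t .$$

*Proof of (b).* Relabel the charges $1,3,\dots,Q-1,Q,Q-2,\dots,2$ by $j=0,\dots,Q-1$. Let $C$ be the shift $j\mapsto j+1$ modulo $Q$, and let $J$ be the reflection $j\mapsto Q-1-j$. Put $\rho=2p/Q$ and

$$W=C\otimes\Pi_1+J\otimes\Pi_2+1\otimes(1-\Pi_1-\Pi_2),$$

where $\Pi_1,\Pi_2$ are disjoint coordinate projections of ranks $pN$ and $\rho N$. Two of the steps of $C$ change the charge by 1, and the others change it by 2. The reflection always changes it by 1. Thus $2\Gamma=p(4-6/Q)+\rho$, which is the stated value.

Up to transposition, $P=1-p-\rho+pC+\rho J$. The Fourier modes $k=0$ and $k=\pi$ have eigenvalues $1$ and $1-2p-2\rho$. Each other pair $\pm k$ has $p|\sin k|\ge4p/Q>\rho$, and gives the eigenvalues

$$\lambda=1-\rho-2p\sin^2(k/2)\pm i\sqrt{p^2\sin^2k-\rho^2}.$$

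These satisfy

$$|\lambda|^2=|1-p-\rho+pe^{ik}|^2-\rho^2\le(1-\rho)^2,\qquad |1-\lambda|^2=4p(p+\rho)\sin^2(k/2).$$

Since $\rho\ge\Gamma/Q$, Lemma 4 gives the pointwise claim.

Next put $\varepsilon=1/(T-1)$. The time average of $\operatorname{Tr}P^t-1$ is

$$\sum_{\lambda\ne1}\operatorname{Re}\frac\varepsilon{\varepsilon+1-\lambda}\le\sum_{k\ne0}\varepsilon\,\frac{\varepsilon+\rho+2p\sin^2(k/2)}{4p^2\sin^2(k/2)}\le\frac{\varepsilon(\varepsilon+\rho)Q^2}{12p^2}+\frac{\varepsilon Q}{2p}.$$

At $\varepsilon=p/Q$ the right side is $3/4$. By Lemma 4, $t_{\rm Th}\le1+Q/p\le1+2Q/\Gamma$ for large $N$. ∎

Part (a) is proved in section 4.3. In this example the breaking is weak in the sense that $W$ moves only a fraction $p+\rho$ of the states. It is not small in operator norm.

## 4 The lower bound: a scattering approach

We first write the averaged SFF exactly as a sum of contributions from single sectors. Each sector sees the others as an absorbing mirror. We then bound the mean absorption by the classical conductance $y_q$, and the contribution of the sector in terms of its absorption.

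### 4.1 General framework: closing sectors

A strict contraction is a matrix of operator norm less than 1. Let $A$ be one on $\mathcal H_a\oplus\mathcal H_b$, and let $O_b$ be unitary. *Closing* $\mathcal H_b$ with $O_b$ produces

$$A'=A_{aa}+A_{ab}\,O_b(1-A_{bb}O_b)^{-1}A_{ba}.\tag{4.1}$$

Equivalently, $A'\xi$ is determined by solving $A(\xi,O_b\eta)=(A'\xi,\eta)$. This shows that $A'$ is a strict contraction, and that several subspaces may be closed in any order. If $A$ and $O_b$ are symmetric, so is $A'$. The Schur complement formula gives

$$\det\big(1-A(O_a\oplus O_b)\big)=\det(1-A_{bb}O_b)\,\det(1-A'O_a).\tag{4.2}$$

For an $N\times N$ strict contraction $D$ and a single circular matrix $O$ of that size, define

$$\Phi(D)=\sum_{m\ge1}\frac1m\,\mathbb E|\operatorname{Tr}(DO)^m|^2,\qquad y(D)=N-\|D\|^2 .$$

We call $y(D)$ the absorption of $D$.

**Lemma 6.** *Let $A$ be a strict contraction on the full space, and let $S_q$ be obtained by closing every sector $q'\ne q$ with $O_{q'}$. Then*

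$$\sum_{t\ge1}\frac1t\,\mathbb E|\operatorname{Tr}(AO)^t|^2=\sum_q\mathbb E\,\Phi(S_q).$$

*Proof.* Write

$$\Lambda=-\log\det(1-AO)=\sum_{t\ge1}\frac{\operatorname{Tr}(AO)^t}t=\sum_{\mathbf n}\Lambda_{\mathbf n},$$

where $\Lambda_{\mathbf n}$ is homogeneous of degree $n_q$ in $O_q$. The law of each $O_q$ is invariant under multiplication by a phase, so the $\Lambda_{\mathbf n}$ are orthogonal. The left side of the lemma therefore equals $\sum_q\sum_{\mathbf n}n_q\,\mathbb E|\Lambda_{\mathbf n}|^2$.

By (4.2), the part of $\Lambda$ of degree $m\ge1$ in $O_q$ is $\operatorname{Tr}(S_qO_q)^m/m$. Since $S_q$ is independent of $O_q$, the $q$th inner sum is $\mathbb E\,\Phi(S_q)$. ∎

From now on $S_q$ refers to $A=\sqrt x\,W$. Lemma 6 becomes

$$T\,\overline N_{\rm sec}(T)=\sum_q\mathbb E\Big[1+\frac\beta2\Phi(S_q)\Big].\tag{4.3}$$

### 4.2 Ohm's law as an inequality

**Proposition 7.** *Under (O) or (U), $\;\mathbb E\,y(S_q)\le y_q$.*

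For a real function $f$ on basis states, put

$$\mathcal E_A(f)=\sum_if_i^2-\sum_{i,j}|A_{ij}|^2f_if_j .$$

Take $f$ to be the minimiser in (2.1), constant on each sector. Initially $\mathcal E_{\sqrt xW}(f)=y_q$. When only sector $q$ remains, the value is $y(S_q)$. So it suffices to show that closing never increases the expected energy, with $f$ restricted to the remaining states.

#### 4.2.1 With time reversal

Let $A$ be symmetric, and close a single state $k$ with a uniform phase. Expanding (4.1) in a geometric series gives

$$\mathbb E|A'_{ij}|^2=|A_{ij}|^2+\frac{|A_{ik}|^2|A_{kj}|^2}{1-|A_{kk}|^2}.$$

Since $|A_{ik}|=|A_{ki}|$, it follows that

$$\mathcal E_A(f)-\mathbb E\,\mathcal E_{A'}(f)=\frac{\big(f_k-\sum_j|A_{kj}|^2f_j\big)^2}{1-|A_{kk}|^2}\ \ge0 .\tag{4.4}$$

This one-state monotonicity is known. For symmetric unitary scattering matrices it is contained in the single-port comparison lemma of [13], where it is used to study localisation.

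A COE matrix has the law of $R\Theta R^\top$, where $R$ is Haar and $\Theta$ is an independent diagonal matrix of independent uniform phases. This holds because $R\Theta^{1/2}$ is again Haar. Use this representation in every sector other than $q$, and condition on the resulting block-diagonal $R$, with $R_q=1$.

Then $S_q$ is obtained from the symmetric matrix $\sqrt x\,R^\top WR$ by closing single states with independent phases. This matrix has the same block norms as $\sqrt x\,W$. Repeated use of (4.4) proves case (O).

#### 4.2.2 Without time reversal

Here (4.4) is not available, and we close a whole sector at once. The following inequality is proved in the appendix.

**Lemma 8.** *Let $D$ be a strict contraction, $O$ a CUE matrix, and $Z=O(1-DO)^{-1}$. If $F,F'$ are Hermitian with $DF=F'D$ and $\operatorname{Tr}F=\operatorname{Tr}F'$, then*

$$\mathbb E\operatorname{Tr}(FZF'Z^*)\ge\frac{(\operatorname{Tr}F)^2}{y(D)} .$$

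Close the sectors one at a time, moving from each end of the chain towards $q$. Closing an end sector changes only the diagonal block of its neighbour.

Let $b$ be the current end, $a$ its remaining neighbour, and $e$ its previously closed neighbour, if any. Condition on the earlier closures. For some matrix $M$, the current blocks are

$$D:=A_{bb}=\sqrt x\,W_{bb}+W_{be}MW_{eb},\qquad A_{ab}=\sqrt x\,W_{ab},\qquad A_{ba}=\sqrt x\,W_{ba}.$$

Put $F=A_{ab}^*A_{ab}$ and $F'=A_{ba}A_{ba}^*$. Both have trace $\gamma=xc_{ab}$. Since $W$ is unitary and block tridiagonal,

$$W_{eb}W_{ab}^*=0,\qquad W_{ba}^*W_{be}=0,\qquad W_{bb}W_{ab}^*=-W_{ba}W_{aa}^*,\qquad W_{aa}^*W_{ab}=-W_{ba}^*W_{bb}.$$

The first two identities remove $M$ from $DF$ and $F'D$. The last two give $W_{bb}W_{ab}^*W_{ab}=W_{ba}W_{ba}^*W_{bb}$. Hence $DF=F'D$.

As $\mathbb EZ=0$, Lemma 8 yields $\mathbb E\|A'_{aa}\|^2\ge\|A_{aa}\|^2+\gamma^2/y(D)$. Therefore

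$$\mathcal E_A(f)-\mathbb E\,\mathcal E_{A'}(f)\ \ge\ y(D)f_b^2-2\gamma f_af_b+\frac{\gamma^2f_a^2}{y(D)}\ \ge0 .$$

This completes the proof of Proposition 7. ∎

### 4.3 Spectral form factor of one open sector

**Proposition 9.** *For every $N\times N$ strict contraction $D$, symmetric if $\beta=1$,*

$$1+\frac\beta2\Phi(D)\ \ge\ N\ell_\beta(y(D)).$$

*Proof.* The case $\beta=2$ is in the appendix. For $\beta=1$, write $y=y(D)$ and $w=1/y-1/N\ge0$. Represent $O=R\Theta R^\top$ and put $\tilde D=R^\top DR$.

Apply Lemma 6 to $\tilde D\Theta$, viewed as a system of $N$ sectors of size one. The states are exchangeable, so

$$\Phi(D)=N\,\mathbb E\big[-\log(1-|s|^2)\big],\tag{4.5}$$

where $s$ is obtained from $\tilde D$ by closing states $2,\dots,N$.

To bound $\mathbb E|s|^2$, fix $1\le m\le N$ and first close only the states $m+1,\dots,N$. Call the resulting symmetric matrix $M$. We use the fact that, for a symmetric $m\times m$ matrix $B$ and a uniform unit vector $v\in\mathbb C^m$,

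$$\mathbb E|v^\top Bv|^2=\frac{2\|B\|^2}{m(m+1)} .\tag{4.6}$$

Each row of $\tilde D$ has mean squared norm $1-y/N$. Subtracting the diagonal entry, given by (4.6) in dimension $N$, we find for $i\ne j$

$$\mathbb E|\tilde D_{ij}|^2=\frac{N-y}{N(N+1)}\le\frac{yw}N .$$

Let $f=1$ on the first $m$ states and $f=\alpha:=mw/(1+mw)$ on the others. By (4.4),

$$\mathbb E\,y(M)\le\mathbb E\,\mathcal E_{\tilde D}(f)\le\frac yN\Big[m+(N-m)\big(\alpha^2+mw(1-\alpha)^2\big)\Big]=\frac m{1+mw}.$$

The law of $M$ is invariant under $M\mapsto R_1^\top MR_1$ for unitary $R_1$, and $\mathbb E[s\,|\,M]=M_{11}$. Hence (4.6) gives

$$\mathbb E|s|^2\ \ge\ \frac{2\,\mathbb E\|M\|^2}{m(m+1)}\ \ge\ g_m(w):=\frac{2mw}{(m+1)(1+mw)} .$$

For $m=1$, Jensen's inequality in (4.5) gives

$$\Phi\ge N\log(1+w)\ge N\log(1+1/y)-1 .$$

This yields the first term in the definition of $\ell_1$.

For general $m$, use $-\log(1-|s|^2)\ge|s|^2$ and $0\le g_m'\le2$. Then $\Phi\ge Ng_m(1/y)-2$, that is,

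$$1+\frac12\Phi\ \ge\ \frac N{y+1+m+y/m}.$$

Choose $m$ with $m(m-1)<y\le m(m+1)$. Since $y\le N$, this $m$ is at most $N$. It satisfies $|y/m-m|\le1$, so $m+y/m\le\sqrt{4y+1}$. This yields the second term. ∎

**Proof of Theorem 1.** Equation (4.3), Proposition 9 and Jensen's inequality give

$$T\,\overline N_{\rm sec}(T)\ \ge\ \sum_qN_q\,\ell_\beta\big(\mathbb E\,y(S_q)\big).\tag{4.7}$$

Since $\ell_\beta$ is decreasing, Proposition 7 gives (2.2). ∎

**Proof of Theorem 5(a).** For $\beta=2$, inequality (4.7) holds for every unitary $W$. Phase invariance gives $\mathbb ES_q=\sqrt x\,W_{qq}$, so $\mathbb E\,y(S_q)\le N-xc_{qq}$. The average of this over $q$ is at most $N(1/T+2\Gamma)$. Jensen's inequality and $\ell_2(y)\ge1/(y+\frac12)$ give

$$\overline N_{\rm sec}(T)\ge\Big(\frac{1+2\Gamma T}Q+\frac T{2L}\Big)^{-1}.$$

This exceeds 2 when $Q\ge16$ and $T\le\min(Q/(12\Gamma),L/2)$. ∎

## 5 Discussion

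For large equal sectors and small $\Gamma$, these results determine how far the Thouless time of [1] can be shortened in the Floquet model. With time reversal, or with strictly nearest-neighbour hopping on an open chain, it stays at least of order $Q^2/\Gamma$. In the unitary class without further assumptions, the optimal order is $Q/\Gamma$, and charge transfers of two units attain it.

At finite size, under (O) or (U), the reason is Proposition 7. Interference can only lower the mean conductance of the network of sectors, and a lower conductance raises the bound (4.7) on the averaged form factor.

### 5.1 Future directions and applications

Three questions remain open. First, our finite-size bounds concern time averages. We obtain statements at individual times only in the limit of large sectors, and we prove no matching upper bound at finite size.

Second, Lemma 6 uses the phase invariance of the circular ensembles. We do not prove the corresponding bound for the Gaussian Hamiltonians or the SYK model of [1].

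Third, case (U) does not include $W=e^{-i\epsilon V}$ for a general complex block-tridiagonal $V$. Theorem 5 shows that a short range alone is not enough for the diffusive bound. It does not rule out such a bound when $\epsilon V$ is small in operator norm.

## Appendix A: Averages over the unitary group

### An integral formula

Let $s_{(a|b)}$ be the Schur function of the hook $(a+1,1^b)$, and put $m=a+b+1$. We use three standard identities [14, Ch. I]:

$$\operatorname{Tr}X^m=\sum_{a+b+1=m}(-1)^bs_{(a|b)}(X),\qquad s_{(a|b)}(1_N)=\frac{(N+a)!}{m\,a!\,b!\,(N-1-b)!},$$

$$h_{u,v}(D):=\frac{\det(1+vD^*D)}{\det(1-uD^*D)}=1+(u+v)\sum_{a,b}s_{(a|b)}(D^*D)\,u^av^b .$$

Only $b\le N-1$ contributes. Schur orthogonality states that

$$\mathbb E\,s_\lambda(DO)\overline{s_\mu(DO)}=\delta_{\lambda\mu}\,\frac{s_\lambda(D^*D)}{s_\lambda(1_N)} .$$

It follows that

$$\Phi(D)=\sum_{a,b}\frac{a!\,b!\,(N-1-b)!}{(N+a)!}\,s_{(a|b)}(D^*D).$$

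Writing the coefficient as $N$ times a product of two beta integrals, we obtain

$$\Phi(D)=N\int_0^1\!du\int_0^\infty\!dv\,\frac{(1-u)^{N-1}}{(1+v)^{N+1}}\,\frac{h_{u,v}(D)-1}{u+v}.\tag{A.1}$$

Integrals of this form are familiar from the supersymmetric theory of chaotic scattering [15].

### Proof of Proposition 9 for β = 2

Let $\tau_i\in(0,1]$ be the eigenvalues of $1-D^*D$, so that $\sum_i\tau_i=y$. Substituting $\lambda=u/(1-u)$ and $\mu=v/(1+v)$ in (A.1) gives

$$\frac{\Phi(D)}N=\int_0^\infty\!d\lambda\int_0^1\!\frac{d\mu}{\lambda+\mu}\Big[\prod_i\frac{1-\tau_i\mu}{1+\tau_i\lambda}-\Big(\frac{1-\mu}{1+\lambda}\Big)^N\Big].$$

In the subtracted term, replace $\mu$ by $r=(1-\mu)/(1+\lambda)$ and integrate over $0<\lambda<1/r-1$. The result is $\int_0^1r^{N-1}dr=1/N$.

In the first term, use $1-\tau_i\mu\ge(1-\mu)^{\tau_i}$ and $1+\tau_i\lambda\le e^{\tau_i\lambda}$. With $\mu=1-e^{-\sigma}\le\sigma$, we get

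$$\frac{1+\Phi(D)}N\ge\int_0^\infty\!\!\int_0^\infty\frac{e^{-y(\lambda+\sigma)}e^{-\sigma}}{\lambda+\sigma}\,d\lambda\,d\sigma=\int_0^\infty e^{-yz}\,\frac{1-e^{-z}}z\,dz=\log\Big(1+\frac1y\Big).\qquad∎$$

### Proof of Lemma 8

Write $\mathcal B(F,F')=\mathbb E\operatorname{Tr}(FZF'Z^*)$. We first show that $\mathcal B(F,F')\ge0$ under the hypotheses of the lemma.

Diagonalise $F=\sum_i\phi_ie_ie_i^*$ and $F'=\sum_j\phi'_je'_je_j'^*$. Let $\partial_{ij}$ be the holomorphic derivative with respect to $D$ in the direction $e'_je_i^*$. Define the constant-coefficient operator

$$\mathcal L=\sum_{i,j}\phi_i\phi'_j\,\partial_{ij}\bar\partial_{ij}.$$

Since $\partial_{ij}\log\det(1-DO)=-e_i^*Ze'_j$, we have $\mathcal B(F,F')=\mathcal L\Psi(D)$, where

$$\Psi(D)=\mathbb E|\log\det(1-DO)|^2=\int_0^1\Phi(\sqrt s\,D)\,\frac{ds}s .$$

By (A.1), $\Psi$ is an integral of the functions $h_{su,sv}-1$ against a positive measure. We may differentiate under this integral. Indeed, $(h_{su,sv}-1)/(s(u+v))$ is a polynomial of degree at most $N-1$ in $v$, whose coefficients are smooth in $D$ uniformly for $s,u\in[0,1]$. It therefore suffices to show $\mathcal Lh_{u,v}\ge0$ at $D$, for $0\le u\le1$ and $v\ge0$.

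Put $X_u=(1-uD^*D)^{-1}$, $X'_u=(1-uDD^*)^{-1}$ and $\Xi=(uX_u+vX_{-v})D^*$. Direct differentiation gives

$$\partial_{ij}\log h=e_i^*\Xi e'_j,$$

$$\partial_{ij}\bar\partial_{ij}\log h=u\,(e_i^*X_ue_i)(e_j'^*X'_ue'_j)+v\,(e_i^*X_{-v}e_i)(e_j'^*X'_{-v}e'_j).$$

The relation $DF=F'D$ and its adjoint show that $F$ commutes with $D^*D$ and that $F\Xi=\Xi F'$. Using $X'_u=1+uDX_uD^*$ and $\operatorname{Tr}F=\operatorname{Tr}F'$, they also give $\operatorname{Tr}F'X'_u=\operatorname{Tr}FX_u$. The same holds with $-v$ in place of $u$. Consequently

$$\frac{\mathcal Lh_{u,v}}{h_{u,v}}=u\,(\operatorname{Tr}FX_u)^2+v\,(\operatorname{Tr}FX_{-v})^2+\|F\Xi\|^2\ \ge0 .$$

This proves $\mathcal B(F,F')\ge0$.

Next let $X=(1-DO)^{-1}$, so that $\mathbb EX=1$. Since $Z=OX$ and $DZ=X-1$,

$$Z^*(1-D^*D)Z=X+X^*-1 .$$

Hence $\mathcal B(1-D^*D,B)=\operatorname{Tr}B$ for every $B$. Writing $Z=(1-OD)^{-1}O$ gives $\mathcal B(B,1-DD^*)=\operatorname{Tr}B$ in the same way.

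Set $\kappa=\operatorname{Tr}F/y(D)$. The matrices $F-\kappa(1-D^*D)$ and $F'-\kappa(1-DD^*)$ again satisfy the hypotheses of the lemma. Applying positivity to them gives

$$0\le\mathcal B(F,F')-2\kappa\operatorname{Tr}F+\kappa^2y(D)=\mathcal B(F,F')-\frac{(\operatorname{Tr}F)^2}{y(D)} .\qquad∎$$
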